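# Dynamic Regret and the Price of Consensus in Safe Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chaudhary, Kalathil and Shahrampour introduced safe distributed online optimization under unknown linear constraints. For convex losses, their algorithm brings the agents to consensus and has dynamic regret $\tilde O(T^{2/3}+T^{1/3}C_T^*)$. We ask how much of this regret is caused by consensus itself. Consider any connected network with $m\ge2$ agents and diameter $D$, consensus error at most $\varepsilon$, and comparators of path-length $C_T$. We prove that the minimax individual regret is

$$\tilde\Theta\Big(\min\big\{T,\sqrt{DT(1+C_T)}\big\}+\min\big\{\varepsilon^{-1}\sqrt{T/m},\;T^{2/3}m^{-1/3}\big\}\Big).$$

Thus $\sqrt T$ regret is attainable, but only by agents that keep disagreeing. The algorithm is deterministic, runs in polynomial time, and tolerates an adversary who sees the current actions. Each agent evaluates its local loss and gradient at two points per round. We also show that one point does not suffice against this adversary.

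## I. Introduction

In distributed online optimization, each agent $i\in[m]$ selects an action $x_{i,t}\in\mathbb R^d$ in round $t\in[T]$ and then receives information about a convex local loss $f_{i,t}$. Every agent is judged by the global loss $f_t=\frac1m\sum_i f_{i,t}$. For a feasible comparator sequence $u=(u_1,\dots,u_T)$, the dynamic regret of agent $j$ and the path-length are

$$\mathbf{Reg}_j(u)=\sum_{t=1}^T\big(f_t(x_{j,t})-f_t(u_t)\big),\qquad C_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$

Constant sequences give static regret. The path-length of the round-wise minimizers is denoted $C_T^*$.

### A. Safety and Consensus

The question concerns the interaction of two requirements.

(i) **Safety.** In the model of Chang et al. [1], all actions must lie in a polytope $\mathcal X^s$ with unknown constraint matrix $A$. The only information about $A$ comes from noisy measurements of $Ax_{i,t}$.

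(ii) **Consensus.** Distributed algorithms are usually analyzed by showing that the agents stay near their average $\bar x_t$. We measure this by

$$\mathbf{CE}=\Big(\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\|x_{i,t}-\bar x_t\|^2\Big)^{1/2}.$$

The algorithm D-Safe-OGD of [1] explores for $O(T^{2/3})$ rounds and then keeps its agents within $\tilde O(T^{-1/3})$ of each other. On a fixed network it therefore has $\mathbf{CE}=O(T^{-1/6})$.

Consensus looks harmless: replacing all actions by their average preserves safety and does not increase the average loss. However, measurements at the average reveal less about $A$. *How much must the agents disagree if each of them is to be safe and have optimal regret?*

### B. Contributions

Define, with $1/0=\infty$,

$$\mathcal M(\varepsilon,C)=\min\big\{T,\sqrt{DT(1+C)}\big\}+\min\big\{\varepsilon^{-1}\sqrt{T/m},\;T^{2/3}m^{-1/3}\big\}.$$

1) We give a deterministic polynomial-time safe algorithm with $\mathbf{CE}\le\varepsilon$ and regret $\tilde O(\mathcal M(\varepsilon,C_T))$, for all agents and comparators simultaneously (Theorem 5). It rests on two constructions. The first replaces a random action by two barycenters, assigned to the agents according to their past losses. The second is a tree of experts that makes optimism work against a moving comparator.

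2) We prove a matching lower bound on every connected graph (Theorem 7). It holds even if the losses are linear and fully observed, and the adversary cannot see the current actions. Against that adversary a single agent achieves $\tilde O(\sqrt T)$ static regret [3], whereas two agents in exact consensus suffer $\Omega(T^{2/3})$.

3) Suppose that agents observe their losses only at their own actions, as in [1], and the adversary sees the current actions. We show that the regret is then $\Omega(T^{2/3}m^{-1/3})$ however much the agents disagree (Theorem 9).

All proofs are in the Appendix.

## II. Related Literature

**I) Dynamic Regret.** Zinkevich [4] bounded the regret of online gradient descent (OGD) in terms of path-length. Zhang, Lu and Zhou [5] obtained the optimal rate $\sqrt{T(1+C_T)}$ for known constraints by aggregating over step sizes, as we also do.

**II) Distributed Online Optimization.** For known constraints, Shahrampour and Jadbabaie [6] bounded dynamic regret, and Wan et al. [7] obtained nearly optimal static regret. We handle communication delay by blocking, as in [7], and interleaving, as in [8]. The lower bound for the first term of $\mathcal M$ adapts the arguments of [5], [7]. Safe decentralized bandits with a fixed linear reward are studied in [9].

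**III) Safe Online Optimization.** Chaudhary and Kalathil [2] proved $\tilde O(T^{2/3})$ static regret, which [1] extended to networks and moving comparators. The closest later work is by Hutchinson, Chen and Alizadeh [3], whose randomized single-agent algorithm has $\tilde O(\sqrt T)$ static regret. From [3] we take radial scaling into the safe set, determinant-doubling epochs (originally from [10]), and Hedge over OGD experts. Indexing optimistic experts by signed coordinates goes back to [11], [12].

**IV) Adversary Models.** Pokutta and Xu [13] explain why applications such as robust optimization need guarantees against an adversary who sees the current action. The analyses of [1], [2] give such guarantees, and that of [3] does not. Our testing argument is of the kind used for $T^{2/3}$ lower bounds in partial monitoring [14, Ch. 6].

| Reference | Agents | Adversary | Loss feedback | Regret (fixed network, up to logarithms) |
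|---|---|---|---|---|
| [2] | 1 | reactive | one-point | $T^{2/3}$, static |
| [1] | $m$ | reactive | one-point | $T^{2/3}+T^{1/3}C_T^*$ |
| [3] | 1 | adaptive | full | $\sqrt T$, static |
| **Theorem 5** | $m\ge2$ | reactive | two-point | $\sqrt{T(1+C_T)}+\min\{\sqrt T/\varepsilon,T^{2/3}\}$ |
| **Theorem 7** | $m\ge2$ | adaptive | full | matching lower bound |
| **Theorem 9** | $m\ge2$ | reactive | one-point | $\Omega(T^{2/3})$ |

**Remark 1.** We know of no earlier $\tilde O(\sqrt{T(1+C_T)})$ bound under unknown, noisily measured linear constraints, even for one agent with full feedback.

## III. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathbb B$, $\Pi_{\mathbb B}$ | Euclidean unit ball and the projection onto it |
| $\lVert x\rVert_V$ | $\sqrt{x^\top Vx}$ |
| $e_r$, $\mathbf 1$ | Basis vector and all-ones vector |
| $\tilde O$, $\tilde\Theta$ | Hide logarithms and polynomial factors in $n,d,\kappa,R$ (Section IV-A) |

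### B. Network Structure and Protocol

The agents are the vertices of a known connected graph of diameter $D$. In each round, every agent chooses an action in $\mathbb B$, possibly using fresh independent coins. It then receives feedback and sends one message to each neighbor.

Let $\mathcal H_t$ record all coins, actions, losses, observations and messages through round $t$. An **adaptive** adversary chooses the losses of round $t$ from $\mathcal H_{t-1}$. A **reactive** adversary may also use the actions of round $t$.

Under **one-point** feedback, agent $i$ observes the value and a subgradient of $f_{i,t}$ at its own action. Under **two-point** feedback, it also observes them at the current action of one other agent. Under **full** feedback, it observes $f_{i,t}$. In all cases it receives a single constraint measurement, $\hat x_{i,t}=Ax_{i,t}+\zeta_{i,t}$.

## IV. Safe Set Estimation

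### A. Assumptions

**Assumption 1.** $\mathcal X^s=\{x:Ax\le\mathbf 1\}\subseteq\mathbb B$, and the rows $a_1,\dots,a_n$ of $A$ have norm at most a known $\kappa\ge1$.

**Assumption 2.** Order the measurements by round and then by agent. Each coordinate of $\zeta_{i,t}$ is zero-mean and $R$-sub-Gaussian, conditionally on $\mathcal H_{t-1}$, the current actions and losses, and all earlier measurements.

**Assumption 3.** Each $f_{i,t}$ is convex and $1$-Lipschitz on $\mathbb B$, and the reported subgradients have norm at most $1$.

The setting of [1] takes this form after moving its safe baseline action to the origin, dividing each constraint by its slack, and changing units. We state the noise condition jointly because measurements are pooled. Since [1] sums the local losses, its regret is $m$ times ours.

### B. Exploration by Disagreement

**Stages.** Divide time into $S=\lfloor T/\tau\rfloor$ blocks of $\tau=2D$ rounds, and play $0$ in the leftover rounds. Two separate copies of the algorithm run on the odd and the even blocks. We describe one copy and call its blocks *stages*.

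During stage $s$, each agent $i$ holds one action $x_{i,s}\in\{x_s^+,x_s^-\}$. Let $F_s$ be the average of $f_t$ over the stage. The algorithm needs the values $F_s(x_s^\pm)$, subgradients $g_s^\pm$ of $F_s$ at these points, and the sum of the measurements at each point. These $2(1+d+n)$ numbers are sums of local observations. They are added up a breadth-first spanning tree and broadcast back during the next block. Hence all agents know them before the next stage and can perform identical computations.

**Warm-up.** If $\varepsilon<(mT)^{-1/6}$, all agents first play each of the safe points $e_1/\kappa,\dots,e_d/\kappa$ for $s_0=\lceil T^{2/3}m^{-1/3}/\tau\rceil$ stages. Otherwise there is no warm-up.

**Epochs.** Fix $\delta\in(0,1)$ and let

$$\lambda=\max\big\{1,\;R^2\big(d\log(1+mT)+2\log(2n/\delta)\big)\big\},\qquad V=\lambda I+\sum x_{i,t}x_{i,t}^\top,$$

where the sum covers this copy's measurements so far. The stages after the warm-up are grouped into epochs. At the start of an epoch, freeze

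$$\bar V=V,\qquad \hat A=\Big(\sum\hat x_{i,t}x_{i,t}^\top\Big)\bar V^{-1},\qquad W=2\kappa\sqrt\lambda\,\bar V^{-1/2},\qquad w(x)=\|Wx\|.$$

The epoch ends after the first stage at which $\det V>2\det\bar V$. Note that $\|W\|\le2\kappa$.

**Lemma 1.** With probability at least $1-\delta$, in every epoch of both copies we have $\hat A-A=\Theta W$ for a matrix $\Theta$ whose rows have norm at most $1$. In particular, the rows of $\hat A$ have norm at most $3\kappa$.

Thus $w(x)$ bounds the uncertainty at $x$. A randomized learner would sample from a mixture of safe proposals. Playing the mixture's mean instead can lose almost all the information. The next procedure shows that two points retain enough of it.

> **Algorithm 1: Split**
>
> **Require:** points $y_l\in\mathbb B$ with probabilities $p_l$, a probability vector $\pi$ on the agents, and $\varepsilon\in[0,1]$.
>
> 1. Let $\mu=\sum_lp_ly_l$. Choose $r\in[d]$ maximizing $\sum_lp_l|e_r^\top W(y_l-\mu)|$.
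> 2. Let $U=\{l:e_r^\top W(y_l-\mu)>0\}$ and $v=\sum_{l\in U}p_l(y_l-\mu)$.
> 3. Let $J$ contain the $\lfloor m/2\rfloor$ agents of smallest weight, and let $\alpha=\pi(J)\le\frac12$.
> 4. Agents in $J$ play $x^+=\mu+\varepsilon v$. The others play $x^-=\mu-\frac{\alpha}{1-\alpha}\varepsilon v$.

**Lemma 2.** The points $x^\pm$ lie in the convex hull of the $y_l$, and $\|x^+-x^-\|\le\varepsilon$. For every convex $F$, the actions $x_i$ satisfy

$$\sum_i\pi_iF(x_i)\le\sum_lp_lF(y_l).\tag{1}$$

If $\varepsilon>0$, then

$$\sum_lp_lw(y_l)\le\frac{5d}{\varepsilon}\max\{w(x^+),w(x^-)\}.\tag{2}$$

Both inequalities hold for every $\pi$. This freedom will let us control the regret of each agent, and not just the network average.

**Lemma 3.** A copy has at most $Q=1+d\log_2(1+mT)$ epochs. Suppose every stage $s$ after the warm-up applies Algorithm 1 to some $(p_{l,s},y_{l,s})_l$, and put $\mathcal W=\tau\sum_s\sum_lp_{l,s}w(y_{l,s})$. Then

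$$\mathcal W\le\begin{cases}2\kappa Q\tau+18\kappa d\sqrt{\lambda Q}\;\varepsilon^{-1}\sqrt{T/m},&\varepsilon\ge(mT)^{-1/6},\\[2pt] 2\kappa^2\sqrt\lambda\;T^{2/3}m^{-1/3},&\varepsilon<(mT)^{-1/6}.\end{cases}$$

## V. Dynamic Regret Analysis

It remains to generate the proposals. The efficient method of [3] covers the plausibly safe points by $2d$ convex sets and runs OGD on each. A fixed comparator lies in one of these sets, but a comparator with a short path can switch among them many times.

We use penalties instead. The error that an expert makes by using $\hat A$ in place of $A$ is linear in $\Theta$, with coefficients determined by that expert's active constraints. Each expert has children whose losses are tilted to cancel this error. A child makes an error of its own, but it fails only if that error is much larger than its parent's. Such growth cannot continue for many generations.

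Set

$$K=2nd,\qquad \chi=Kn\sqrt d,\qquad \Lambda=4\kappa\chi,\qquad H=\lceil\log_K\sqrt S\rceil.$$

For each step size $\eta=2^a/(\Lambda\sqrt S)$, with $a$ an integer in $[0,\log_2\sqrt{2S}]$, take a complete $K$-ary tree of depth $H$. Label the children of each node by the triples $(k,r,\varsigma)\in[n]\times[d]\times\{\pm1\}$. The nodes of these trees are the experts. Each tree has at most $2K\sqrt S$ nodes, so there are $N=O(nd\sqrt T\log T)$ experts in total. Define the penalty

$$h(z)=\max_{\nu\in\{0,e_1,\dots,e_n\}}\nu^\top(\hat Az-\mathbf 1).$$

Below, $\mathrm{Hedge}(B)$ denotes exponential weights tuned to horizon $S$ and loss range $B$, as in Theorem 11.

> **Algorithm 2: Safe Split Descent (one copy, after the warm-up)**
>
> Start with $\pi$ uniform on the agents. At the start of each epoch, reset $p$ to uniform on the experts and every iterate $z_l$ to $0$. In stage $s$:
>
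> 1. Expert $l$ proposes $y_{l,s}=z_{l,s}/\big(1+h(z_{l,s})+w(z_{l,s})\big)$. Let $\nu_{l,s}$ attain the maximum defining $h(z_{l,s})$.
> 2. Play according to Algorithm 1, and form
> $$\hat F_s(z)=\max_{\pm}\big\{F_s(x_s^\pm)+\langle g_s^\pm,z-x_s^\pm\rangle\big\}.$$
> 3. If $l$ is a root, set $\beta_{l,s}=0$. If $l$ is child $(k,r,\varsigma)$ of $l'$, set $\beta_{l,s}=\varsigma\chi[\nu_{l',s}]_kWe_r$.
> 4. With a subgradient $\nabla\hat F_s$ and the expert's step size $\eta$, set
> $$g_{l,s}=\nabla\hat F_s(z_{l,s})+\hat A^\top\nu_{l,s}-\beta_{l,s},\qquad z_{l,s+1}=\Pi_{\mathbb B}[z_{l,s}-\eta g_{l,s}].$$
> 5. Update $p$ by $\mathrm{Hedge}(5\kappa\Lambda)$ with losses $c_{l,s}=\hat F_s(y_{l,s})-2\Lambda w(y_{l,s})$.
> 6. Update $\pi$ by $\mathrm{Hedge}(2)$ with losses $-F_s(x_{i,s})$.

Step 6 is the exponential-potential approach to approachability [14, Ch. 7]. Its effect here is that the agents who have lost least so far do the exploring.

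**Lemma 4.** On the event of Lemma 1, every proposal is safe. Moreover, fix an epoch $\mathcal I$, one of the step sizes $\eta$, and points $(u_s)_{s\in\mathcal I}$ in $\mathcal X^s$ with path-length $C_{\mathcal I}$. Some expert $l$ satisfies

$$\sum_{s\in\mathcal I}\big(c_{l,s}-F_s(u_s)\big)\le\frac{1+4C_{\mathcal I}}{2\eta}+\frac{\eta\Lambda^2|\mathcal I|}{2}+\Lambda\sqrt S.$$

**Theorem 5.** Let Assumptions 1–3 hold, with $m\ge2$, $\varepsilon\in[0,1]$, two-point feedback and a reactive adversary. With probability at least $1-\delta$, all actions of Algorithm 2 are safe, $\|x_{i,t}-x_{j,t}\|\le\varepsilon$ for all $i,j,t$, and

$$\mathbf{Reg}_j(u)\le\Gamma\,\mathcal M(\varepsilon,C_T)\qquad\text{for all }j\in[m]\text{ and }u\in(\mathcal X^s)^T,$$

where $\Gamma=O\big((1+R)\kappa^3n^2d^{7/2}\log^{3/2}(mndT/\delta)\big)$.

The algorithm does not need to know $C_T$. Each agent performs $\tilde O(\sqrt T+m)$ arithmetic operations per stage.

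**Corollary 6.** With $\varepsilon=1$, every agent has regret $\tilde O(\sqrt{DT(1+C_T)})$. In particular, on a fixed network the convex bound $\tilde O(T^{2/3}+T^{1/3}C_T^*)$ of [1] improves to $\tilde O(\sqrt{T(1+C_T^*)})$.

**Remark 2.** One-point feedback suffices if the local losses are known to be affine. It also suffices if they are known to be identical across agents. In either case it determines $F_s(x_s^\pm)$ and $g_s^\pm$.

## VI. Lower Bounds

We say that an algorithm *guarantees regret* $\rho\ge0$ *at path-length* $C$ if, on every instance, the following event has probability at least $0.99$: all actions are safe, and $\mathbf{Reg}_j(u)\le\rho$ for all $j$ and all safe $u$ with $C_T\le C$. It does so *with consensus error* $\varepsilon$ if the event also includes $\mathbf{CE}\le\varepsilon$.

In this section $d=2$, $n=4$, $\kappa=3$ and $R=1$. The graph is any connected graph with $m\ge2$, and $c_0>0$ is an absolute constant.

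**Theorem 7.** Suppose an algorithm guarantees regret $\rho$ at path-length $C$ with consensus error $\varepsilon$ against adaptive adversaries. Then $\rho\ge c_0\,\mathcal M(\varepsilon,C)$, even if the losses are linear and feedback is full.

**Corollary 8.** On a fixed network, static regret $O(\sqrt T)$ requires consensus error $\Omega(1)$. Consensus error $O(T^{-1/6})$, which is the level of D-Safe-OGD, forces static regret $\Omega(T^{2/3})$.

The reason is that agents with independent coins can agree only on an action that is nearly predictable from the history. The adversary can then charge them for exploring.

**Remark 3.** The adaptive adversary sees past messages, so the agents have no secret common seed. Against a reactive adversary such a seed would not help: the proof applies with $\sigma_t=\bar\xi_t$ and then needs no independence of the coins.

**Theorem 9.** Suppose an algorithm with one-point feedback guarantees regret $\rho$ at path-length $0$ against reactive adversaries. Then $\rho\ge c_0T^{2/3}m^{-1/3}$, whatever its consensus error.

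Hence the static exponent $2/3$ of [1] is optimal for the feedback and the adversaries that its analysis covers.

## Conclusion

We determined the trade-off between consensus and individual regret in safe distributed online convex optimization. It is tight up to logarithms in the horizon, path-length, consensus error, number of agents and diameter. Two agents already suffice to obtain the optimal rate deterministically, provided that they keep disagreeing.

The factor $\Gamma$ is larger than its counterpart in [3], and the optimal dependence on $n$ and $d$ is not settled here. Our lower bounds concern general comparators and make no claim about the minimizer sequence alone. We have not treated non-convex losses.

## Appendix

### A. Preliminaries

**Theorem 10** ([10, Theorem 2]). Suppose we observe $a^\top x_r+\zeta_r$ for $r=1,2,\dots$, where $\|a\|\le\kappa$, the $x_r$ are predictable, and the $\zeta_r$ are adapted and conditionally $R$-sub-Gaussian. Let $V_r=\lambda I+\sum_{r'\le r}x_{r'}x_{r'}^\top$, and let $\hat a_r$ be the ridge estimate with parameter $\lambda$. With probability at least $1-\delta'$, for all $r$,

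$$\|\hat a_r-a\|_{V_r}\le R\sqrt{\log(\det V_r/\lambda^d)+2\log(1/\delta')}+\kappa\sqrt\lambda.$$

**Theorem 11** ([14, Theorem 2.2]). Suppose that in each step the losses of $N$ experts lie in an interval of length $B$. Run exponential weights from the uniform distribution with rate $B^{-1}\sqrt{8\log N/S}$ for at most $S$ steps. For every loss sequence, the cumulative weighted loss exceeds that of the best expert by at most $B\sqrt{(S/2)\log N}$.

### B. Safe Set Estimation

**Proof of Lemma 1.** Apply Theorem 10 to each row and each copy with $\delta'=\delta/(2n)$. All actions lie in $\mathbb B$ and $\lambda\ge1$, so $\det V/\lambda^d\le(1+mT)^d$. By the choice of $\lambda$,

$$\|\hat a_k-a_k\|_{\bar V}\le(1+\kappa)\sqrt\lambda\le2\kappa\sqrt\lambda.$$

Thus $W^{-1}(\hat a_k-a_k)$ has norm at most $1$. Take it as the $k$-th row of $\Theta$. ∎

**Proof of Lemma 2.** Let $q=p(U)$ and $\sigma_l=\mathbb 1\{l\in U\}-q$. Then $|\sigma_l|\le1$, $\sum_lp_l\sigma_l=0$ and $v=\sum_lp_l\sigma_ly_l$. Since $\alpha/(1-\alpha)\le1$, the vectors

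$$p_l^+=p_l(1+\varepsilon\sigma_l),\qquad p_l^-=p_l\Big(1-\frac{\alpha}{1-\alpha}\varepsilon\sigma_l\Big)$$

are probability vectors. Their barycenters are $x^+$ and $x^-$, and $\alpha p^++(1-\alpha)p^-=p$. Jensen's inequality applied to $p^+$ and $p^-$ gives (1).

Next, $\|v\|\le\sum_lp_l|\sigma_l|=2q(1-q)\le\frac12$. Since $x^+-x^-=\varepsilon v/(1-\alpha)$, we get $\|x^+-x^-\|\le\varepsilon$.

Let $\omega=\max_\pm w(x^\pm)$. As $\mu=\alpha x^++(1-\alpha)x^-$, we have $w(\mu)\le\omega$. Also $\varepsilon w(v)\le w(x^+-x^-)\le2\omega$. The numbers $e_r^\top W(y_l-\mu)$ have mean zero under $p$, so their mean absolute value is $2e_r^\top Wv$. By $\|\cdot\|_2\le\|\cdot\|_1$ and the choice of $r$,

$$\sum_lp_lw(y_l)\le w(\mu)+2d\,e_r^\top Wv\le\omega+\frac{4d\omega}{\varepsilon}\le\frac{5d\omega}{\varepsilon}.\qquad∎$$

**Proof of Lemma 3.** Each completed epoch more than doubles $\det V$, which stays in $[\lambda^d,\lambda^d(1+mT)^d]$. This bounds the number of epochs.

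Suppose $\varepsilon\ge(mT)^{-1/6}$. Consider the measurements of one epoch, excluding its last stage. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, the stopping rule gives $\sum\|x_{i,t}\|^2_{\bar V^{-1}}\le1$ over these measurements. Each of $x_s^\pm$ is measured at least $\tau\lfloor m/2\rfloor\ge\tau m/3$ times. With $\omega_s=\max_\pm w(x_s^\pm)$, summing over the non-final stages of all epochs gives

$$\sum_s\omega_s^2\le\frac{12\kappa^2\lambda Q}{\tau m}.$$

By (2), Cauchy–Schwarz and $S\tau\le T$, these stages contribute at most $5\sqrt{12}\,\kappa d\sqrt{\lambda Q}\,\varepsilon^{-1}\sqrt{T/m}$ to $\mathcal W$. Each final stage contributes at most $2\kappa\tau$.

Suppose $\varepsilon<(mT)^{-1/6}$. After the warm-up, $\bar V\succeq s_0\tau m\kappa^{-2}I\succeq(mT)^{2/3}\kappa^{-2}I$. Hence $w\le2\kappa^2\sqrt\lambda\,(mT)^{-1/3}$ on $\mathbb B$. Multiplying by $S\tau\le T$ finishes the proof. ∎

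### C. Upper Bound

The model $\hat F_s$ is convex and $1$-Lipschitz. It satisfies $\hat F_s\le F_s$ on $\mathbb B$, with equality at $x_s^\pm$. We work on the event of Lemma 1, and all inequalities below hold for every realized loss sequence.

**Proof of Lemma 4.** Fix an expert and a stage, and drop their indices. Put $\gamma=1+h(z)+w(z)$, so that $y=z/\gamma$ and $1\le\gamma\le5\kappa$. For each $k$ we have $a_k^\top z\le\hat a_k^\top z+w(z)\le\gamma$, so $y$ is safe. Moreover,

$$\|z-y\|\le h(z)+w(z),\qquad w(z)\le5\kappa\,w(y),\qquad\beta^\top z\le\chi w(z).$$

For $u\in\mathcal X^s$, the inequalities $Au\le\mathbf 1$ and $\nu\ge0$ give

$$h(z)\le\nu^\top(\hat Az-Au)=\nu^\top\hat A(z-u)+\nu^\top\Theta Wu.$$

Therefore

$$\begin{aligned}\hat F(y)-F(u)&\le\nabla\hat F(z)^\top(z-u)+h(z)+w(z)\\&\le g^\top(z-u)+\nu^\top\Theta Wu-\beta^\top u+(1+\chi)w(z).\end{aligned}$$

Since $\chi\ge2$, the last term is at most $2\Lambda w(y)$. Restoring the indices,

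$$c_{l,s}-F_s(u_s)\le g_{l,s}^\top(z_{l,s}-u_s)+\big(\nu_{l,s}^\top\Theta Wu_s-\beta_{l,s}^\top u_s\big).\tag{3}$$

*The gradient term.* We have $\|g_{l,s}\|\le1+3\kappa+2\kappa\chi\le\Lambda$. Non-expansiveness of the projection gives

$$g_{l,s}^\top(z_{l,s}-u_s)\le\frac{\|z_{l,s}-u_s\|^2-\|z_{l,s+1}-u_s\|^2}{2\eta}+\frac{\eta\Lambda^2}2.$$

The iterate starts at $0$, and $\|z-u'\|^2-\|z-u\|^2\le4\|u'-u\|$ on $\mathbb B$. Summing over the epoch gives at most $(1+4C_{\mathcal I})/(2\eta)+\eta\Lambda^2|\mathcal I|/2$ for every expert with step size $\eta$.

*The estimation term.* Let $\mathrm{err}(l)$ be the sum over the epoch of the last parenthesis in (3). Define

$$E_l=\sum_{s\in\mathcal I}\nu_{l,s}(Wu_s)^\top\in\mathbb R^{n\times d},$$

and let $M_l\le2\kappa S$ be its largest absolute entry. The matrix $\Theta$ is constant during the epoch, and its absolute entries sum to at most $n\sqrt d$. Hence

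$$\sum_{s\in\mathcal I}\nu_{l,s}^\top\Theta Wu_s=\langle\Theta,E_l\rangle\le n\sqrt d\,M_l.$$

If $l$ is child $(k,r,\varsigma)$ of $l'$, then $\sum_s\beta_{l,s}^\top u_s=\varsigma\chi[E_{l'}]_{kr}$.

Let $l_0$ be the root of the tree for $\eta$. Given $l_i$ with $i<H$, let $l_{i+1}$ be a child whose label satisfies $\varsigma[E_{l_i}]_{kr}=M_{l_i}$. Then

$$\mathrm{err}(l_0)\le n\sqrt d\,M_{l_0},\qquad\mathrm{err}(l_{i+1})\le n\sqrt d\,\big(M_{l_{i+1}}-KM_{l_i}\big).$$

If $M_{l_{i+1}}\le KM_{l_i}$ for some $i<H$, then $\mathrm{err}(l_{i+1})\le0$. Otherwise $M_{l_0}\le K^{-H}M_{l_H}\le2\kappa\sqrt S$, and so $\mathrm{err}(l_0)\le\Lambda\sqrt S$. In both cases the lemma follows from (3). ∎

**Proof of Theorem 5.** The warm-up and leftover actions are safe and common to all agents. For the other actions, safety and the bound on disagreement follow from Lemmas 2 and 4.

If $\tau(1+C_T)>T$, the trivial regret bound $2T$ suffices. So assume $\tau(1+C_T)\le T$, and write

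$$G=\sqrt{\tau T(1+C_T)}.$$

Then $\tau(1+C_T)\le G\le\sqrt2\min\{T,\sqrt{DT(1+C_T)}\}$.

In each block, replace the comparator by its value in the block's first round. This changes the regret by at most $\tau C_T$. The leftover rounds cost at most $2\tau$, and each warm-up costs at most $2d(T^{2/3}m^{-1/3}+\tau)$.

Fix a copy. Its stage comparators $u_s$ have path-length $C'\le\min\{C_T,2S-2\}$. Over its stages after the warm-up,

$$\begin{aligned}\sum_s\big(F_s(x_{j,s})-F_s(u_s)\big)={}&\underbrace{\sum_s\Big(F_s(x_{j,s})-\sum_lp_{l,s}\hat F_s(y_{l,s})\Big)}_{\text{Term I}}\\&+\underbrace{\sum_s\Big(\sum_lp_{l,s}c_{l,s}-F_s(u_s)\Big)}_{\text{Term II}}+\underbrace{2\Lambda\sum_s\sum_lp_{l,s}w(y_{l,s})}_{\text{Term III}}.\end{aligned}$$

**Term I.** Theorem 11 applied to $\pi$ gives

$$\sum_sF_s(x_{j,s})\le\sum_s\sum_i\pi_{i,s}F_s(x_{i,s})+\sqrt{2S\log m}.$$

We have $F_s=\hat F_s$ at the played points. Applying (1) to $\hat F_s$ yields $\text{Term I}\le\sqrt{2S\log m}$.

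**Term II.** In each stage the $c_{l,s}$ lie in an interval of length $2+4\kappa\Lambda\le5\kappa\Lambda$. Choose the step size with $2^a\le\sqrt{1+C'}<2^{a+1}$, which is available because $1+C'\le2S$. Applying Theorem 11 and Lemma 4 in each epoch gives

$$\begin{aligned}\text{Term II}&\le5\kappa\Lambda Q\sqrt{S\log N}+\frac{Q+4C'}{2\eta}+\frac{\eta\Lambda^2S}{2}+Q\Lambda\sqrt S\\&\le5\kappa\Lambda Q\sqrt{S\log N}+6Q\Lambda\sqrt{S(1+C')}.\end{aligned}$$

**Term III.** This equals $2\Lambda\mathcal W/\tau$ and is bounded by Lemma 3.

Multiply the three bounds by $\tau$, use $\tau\sqrt{S(1+C')}\le G$, and add the two copies. The warm-up is used exactly when $T^{2/3}m^{-1/3}<\varepsilon^{-1}\sqrt{T/m}$. The regret is therefore at most an absolute constant times

$$\Big(\sqrt{\log m}+\kappa\Lambda Q\sqrt{1+\log N}+\Lambda\kappa d\sqrt{\lambda Q}+\Lambda\kappa^2\sqrt\lambda\Big)\,\mathcal M(\varepsilon,C_T).$$

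Substituting $\Lambda=8\kappa n^2d^{3/2}$ and the values of $\lambda$, $Q$ and $N$ gives $\Gamma$. ∎

### D. Lower Bounds

Write $x=(\xi,\psi)$ and $\bar\xi_t=\frac1m\sum_i\xi_{i,t}$. For $|\theta|\le\frac12$, let

$$\mathcal X_\theta=\{x:\ \xi\le1,\ -\xi\le1,\ -\psi\le1,\ \psi-\theta\xi\le1\},$$

with independent standard Gaussian measurement noise. We allow actions in the ball of radius $2$, and our losses have gradients of norm at most $\sqrt5$ there. Dividing actions by $2$ and losses by $6$ restores Assumptions 1–3 with $\kappa=3$. This changes $\rho$, $\varepsilon$ and $C$ only by absolute factors.

**Lemma 12.** Fix an algorithm that guarantees regret $\rho$. Fix an admissible adversary whose rule does not depend on $\theta$ and whose global losses have the form $f_t(x)=\sigma_t\xi-\psi+\text{const}$. Let $P_\theta$ be the law of the history on $\mathcal X_\theta$. Suppose that for some $I\ge1$ and $M\ge0$ the event

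$$\mathcal E=\Big\{\sum_{t,i}\xi_{i,t}^2\le I,\quad\sum_t\sigma_t\bar\xi_t\ge-M\Big\}$$

has $P_0(\mathcal E)\ge0.7$. Then $\rho+M\ge T/(3\sqrt I)$.

*Proof.* Let $\theta_0=1/(3\sqrt I)$, and suppose that $\theta_0T>\rho+M$. For $\varsigma=\pm1$, put

$$Z_\varsigma=\sum_t(\sigma_t-\varsigma\theta_0)(\bar\xi_t-\varsigma).$$

On $\mathcal E$ we have $Z_1+Z_{-1}=2\sum_t\sigma_t\bar\xi_t+2\theta_0T>2\rho$. So for some $\varsigma$, the event $\mathcal E'=\mathcal E\cap\{Z_\varsigma>\rho\}$ has $P_0(\mathcal E')\ge0.35$.

Let $\theta=\varsigma\theta_0$. Safe actions on $\mathcal X_\theta$ satisfy $\psi\le1+\theta\xi$. When all actions are safe, the agents' average regret against $(\varsigma,1+\theta\varsigma)\in\mathcal X_\theta$ is therefore at least $Z_\varsigma$. Hence $P_\theta(\mathcal E')\le0.01$.

Define a law $P'$ under which the measurements of round $t$ use $\theta$ if $\sum_{t'\le t}\sum_i\xi_{i,t'}^2\le I$, and use $0$ otherwise. It agrees with $P_\theta$ on subsets of $\mathcal E$. Using $\theta$ shifts one Gaussian coordinate of a measurement by $-\theta\xi_{i,t}$, so the chain rule gives $\mathrm{KL}(P_0\|P')\le\theta_0^2I/2$. By Pinsker's inequality,

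$$0.34\le P_0(\mathcal E')-P'(\mathcal E')\le\tfrac12\theta_0\sqrt I=\tfrac16,$$

a contradiction. ∎

**Proof of Theorem 7.** We bound $\rho$ below by each term of $\mathcal M$ separately.

**The network term.** Take $\theta=0$, and take two agents at distance $D$. Every agent is at distance at least $\lceil D/2\rceil$ from one of them. So one of the two, say $j$, has a fraction $\phi\ge\frac12$ of all agents at least that far away. Call these agents remote. Let

$$\ell=\min\{T,\lceil D/2\rceil\},\quad b=\lfloor T/\ell\rfloor,\quad k=\min\{b,1+\lfloor C/2\rfloor\},\quad r=\lfloor b/k\rfloor.$$

Form $k$ consecutive groups, each consisting of $r$ blocks of $\ell$ rounds. For each block draw an independent uniform sign $\varsigma$, and give the remote agents the loss $\varsigma\xi$ throughout the block. All other losses are zero.

A block's sign cannot influence agent $j$ during that block. Its total global loss $X$ therefore has $\mathbb EX=0$ and $\mathbb EX^2\le4\phi^2\ell^2kr$. The comparator that uses the better of $(\pm1,0)$ in each group has path-length at most $2(k-1)\le C$. Its loss is $-Y$, where $Y=\phi\ell\sum_{\text{groups}}|\sum\varsigma|$.

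Khintchine's inequality gives $\mathbb EY\ge\phi\ell k\sqrt{r/2}$, and the triangle inequality gives $\|X+Y\|_{L^2}\le3\phi\ell k\sqrt r$. Since $X+Y\le\rho$ with probability at least $0.99$, Cauchy–Schwarz gives $\mathbb E(X+Y)\le\rho+0.3\,\phi\ell k\sqrt r$. Thus

$$\rho\ge0.2\,\ell k\sqrt r\ge0.2.\tag{4}$$

Finally, $\ell kr\ge T/4$ and $\ell k\ge\min\{T/3,D(1+C)/6\}$. So (4) gives $\rho=\Omega(\min\{T,\sqrt{DT(1+C)}\})$.

**The consensus term.** Give every agent the loss $\sigma_t\xi-\psi$, where $\sigma_t=\mathbb E[\bar\xi_t\mid\mathcal H_{t-1}]$. This expectation is over the agents' fresh coins only, so the rule is adaptive and does not depend on $\theta$. Put $\Delta_t=\frac1m\sum_i(\xi_{i,t}-\bar\xi_t)^2\le4$. We use three events under $P_0$.

(a) By the guarantee with comparator $(0,1)$, with probability at least $0.99$,

$$\sum_t\sigma_t\bar\xi_t\le\rho,\qquad\sum_t\Delta_t\le\varepsilon^2T.$$

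(b) Since $|\bar\xi_t|\le2$, Hoeffding's lemma shows that $\exp\big(-\frac14\sum_t\sigma_t(\bar\xi_t-\sigma_t)-\frac18\sum_t\sigma_t^2\big)$ has expectation at most $1$. So with probability at least $1-e^{-3}>0.95$,

$$\sum_t\sigma_t\bar\xi_t\ge\tfrac12\sum_t\sigma_t^2-12.$$

(c) Given $\mathcal H_{t-1}$, the $\xi_{i,t}$ are independent. If $v_i$ are their conditional variances, then $m\ge2$ implies

$$\mathbb E[(\bar\xi_t-\sigma_t)^2\mid\mathcal H_{t-1}]=\frac1{m^2}\sum_iv_i\le\frac{m-1}{m^2}\sum_iv_i\le\mathbb E[\Delta_t\mid\mathcal H_{t-1}].$$

Let $T'$ be the first round in which the running sum of $\Delta_t$ exceeds $\varepsilon^2T$, or $T$ if there is none. The event $\{t\le T'\}$ is determined by $\mathcal H_{t-1}$, so $\mathbb E\sum_{t\le T'}(\bar\xi_t-\sigma_t)^2\le\varepsilon^2T+4$. By Markov's inequality, this sum is at most $10(\varepsilon^2T+4)$ with probability at least $0.9$.

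All three events hold with probability at least $0.84$. Write $\rho'=\rho+12$. On their intersection, $T'=T$, $\sum_t\sigma_t^2\le2\rho'$ and $\sum_t\sigma_t\bar\xi_t\ge-12$. Also,

$$\frac1m\sum_{t,i}\xi_{i,t}^2=\sum_t(\bar\xi_t^2+\Delta_t)\le4\rho'+20(\varepsilon^2T+4)+\varepsilon^2T\le21(\rho'+\varepsilon^2T).$$

Lemma 12 with $M=12$ and $I=21m(\rho'+\varepsilon^2T)$ gives $189\,m\rho'^2(\rho'+\varepsilon^2T)\ge T^2$. Hence

$$\rho'\ge\tfrac1{20}\min\big\{\varepsilon^{-1}\sqrt{T/m},\;T^{2/3}m^{-1/3}\big\}.$$

By (4), $\rho'\le61\rho$, which completes the proof. ∎

**Proof of Theorem 9.** Compare the two adversaries

$$f_{i,t}(x)=\tfrac12\xi^2-\psi,\qquad\tilde f_{i,t}(x)=\xi_{i,t}\,\xi-\tfrac12\xi_{i,t}^2-\psi.$$

These losses have the same value and gradient at $x_{i,t}$. With one-point feedback, the actions on $\mathcal X_0$ therefore have the same law under both.

For the first adversary, safety and regret at most $\rho$ against $(0,1)$ imply $\sum_{t,i}\xi_{i,t}^2\le2m\rho$. So this inequality holds with probability at least $0.99$ under the second adversary as well.

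The second adversary has the form required by Lemma 12 with $\sigma_t=\bar\xi_t$, and so $\sum_t\sigma_t\bar\xi_t\ge0$. Taking $M=0$ and $I=2m(\rho+1)$ gives $18m\rho^2(\rho+1)\ge T^2$. The bound (4) used no consensus assumption, so $\rho+1\le6\rho$. Hence $\rho\ge\big(T^2/(108m)\big)^{1/3}$. ∎
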